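# Tight Bounds for Online Video-Ad Allocation with Restricted Oracle Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study the oracle behind the online framework of Sumita, Kawase, Fujita, and Fukunaga for video-ad allocation. Their algorithm needs an $\alpha$-approximate oracle for *weighted* revenue, with arbitrary weights on the advertisers. For every restriction on the set of weight values that a query may use, we determine the optimal competitive ratio under small bids, among algorithms that see users only through the oracle. With at most $L$ positive values per query, the ratio is $\alpha(1-(1+1/(\alpha L))^{-L})$. In particular, an exact but unweighted revenue maximizer yields only the greedy ratio $1/2$. The lower bounds hold for randomized algorithms with unlimited calls, and a deterministic algorithm matches them with two calls per user. They also hold for the video-ad problem itself, with envy-free pricing and user-dependent lengths, when the number of calls per user is sublinear in the number of advertisers.

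## 1 Introduction

A publisher of video advertisements ("ads") has two tasks. For each user, it must choose and price a set of ads that fits the user's viewing time. Over the sequence of users, it must manage the advertisers' budgets. Sumita *et al.* [2017], extending Goel *et al.* [2010], separated these tasks. They leave the first to an $\alpha$-approximate oracle and solve the second with competitive ratio

$$\alpha\left(1-(1+R_{\max}/\alpha)^{-1/R_{\max}}\right)(1-R_{\max}), \tag{1}$$

where $R_{\max}$ is the largest ratio of a price to a budget. For small bids, this tends to $\alpha(1-e^{-1/\alpha})$.

For an exact oracle the limit is $1-1/e$, which cannot be raised [Mehta *et al.*, 2007]. One may still hope to weaken the hypothesis. The oracle must maximize $\sum_i\delta_ip_i$ for arbitrary weights $\delta_i$, where $p_i$ is the payment of advertiser $i$, whereas an ordinary pricing routine maximizes $\sum_ip_i$. Under envy-free pricing, the weights cannot simply be absorbed into the bids, because envy compares the unweighted payments. Sumita *et al.* therefore designed a dynamic program for the weighted objective.

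It would be more convenient to run an existing routine on chosen subsets of advertisers, a practice known as *throttling*, or to give it only a few priority levels. This paper determines exactly how much is lost by doing so.

### 1.1 Our Contributions

We describe an oracle by a family $\mathcal D$ of *menus*: the positive weights in a query must come from one menu. All our results concern adversarial arrivals, small bids, and algorithms that learn about users through the oracle.

- For every $\mathcal D$ and $\alpha$, we give a formula $\Gamma(\mathcal D,\alpha)$ for the optimal competitive ratio in the framework of Sumita *et al.* Two calls per user suffice, and neither randomization nor further calls help (Theorem 1).
- We prove the same lower bound for video-ad allocation with user-dependent lengths, against algorithms that make $o(n)$ calls per user, where $n$ is the number of advertisers (Theorem 2). With $n$ calls the bound can be circumvented.
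- For one call per user and $L$ weight values, we prove the bound $1-(1+1/L)^{-L}$ already for a single ad slot and bids in $\{0,1\}$ (Theorem 3).

#### The Value of Weights

If a query may use any $L$ positive values, then

$$\Gamma=\alpha\left(1-\left(1+\frac1{\alpha L}\right)^{-L}\right). \tag{2}$$

This is (1) at $R_{\max}=1/L$, without its last factor. Thus coarse weights cause a loss of the same form as large bids, even when the bids are arbitrarily small. For $L=1$ we obtain $\alpha/(1+\alpha)$, so no throttling policy improves on the greedy algorithm. We also show that the full guarantee of Sumita *et al.* survives if and only if the menus contain arbitrarily fine grids, up to scaling.

#### Relationship with Earlier Work

The achievability of (2) is close to known results. Mehta *et al.* [2007] divide budgets into finitely many slabs with one weight each. Dürr *et al.* [2016] obtain $1-(1+1/L)^{-L}$ for online matching with $L$ random categories, where $L$ is a power of two. The greedy ratio $\alpha/(1+\alpha)$ is also standard [Goundan and Schulz, 2007]. These are guarantees of particular algorithms. To our knowledge, the matching lower bounds for all algorithms and the formula for general menus are new.

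Kalyanasundaram and Pruhs [2000] proved that $1-(1+1/b)^{-b}$ is optimal for $b$-matching. Their bound concerns deterministic algorithms, and its gap to $1-1/e$ vanishes for small bids. For unrestricted weights, our formula gives $\alpha(1-e^{-1/\alpha})$. This case is a rescaling of the known bound for augmented budgets (see [Kang and Udwani, 2026]), and we claim no novelty for it. Throttling has been studied for deployed systems [Karande *et al.*, 2013] and for the utility of a single bidder [Chen *et al.*, 2022].

Our proofs borrow three ideas: random elimination of advertisers [Karp *et al.*, 1990], hiding a good solution from an oracle (e.g., [Mirrokni *et al.*, 2008]), and primal-dual accounting [Buchbinder *et al.*, 2007]. The new step is to run many elimination processes at staggered times. The best outcome then combines advertisers of many different ages, and we price single long ads so that they hide this outcome from every permitted query.

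### 1.2 Organization

Section 2 defines the model and states the main theorem. Section 3 proves the lower bounds, and Section 4 gives the matching algorithm. Section 5 evaluates the ratio for specific menus. Section 6 concludes.

## 2 Allocation with Restricted Weights

### 2.1 Setting

We first recall the framework of Sumita *et al.* There are advertisers $N=\{1,\dots,n\}$ with known budgets $B_i$, and users $j=1,\dots,m$ who arrive in this order. An *outcome* $(p,S)$ consists of a set $S\subseteq N$ and prices $p\in\mathbb R_+^N$ that vanish outside $S$. User $j$ has a nonempty set $\mathcal C_j$ of feasible outcomes, closed under deleting advertisers together with their payments.

An online algorithm irrevocably selects an outcome in $\mathcal C_j$ for each user, without exceeding any budget. We write ALG for its revenue and OPT for the offline optimum. Let $R_{\max}$ be the largest value of $p_i/B_i$ in a feasible outcome.

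Given a *query* $\delta\in[0,1]^N$, an *$\alpha$-approximate oracle*, where $0<\alpha\le1$, returns $(p,S)\in\mathcal C_j$ with

$$\sum_{i}\delta_ip_i\ \ge\ \alpha\max_{(p',S')\in\mathcal C_j}\sum_i\delta_ip'_i .$$

An *input* is an instance together with such an oracle, both fixed in advance. The algorithm knows $\alpha$ and a bound $R\ge R_{\max}$. It learns about $\mathcal C_j$ only from the oracle, and its selections must be feasible on every input. Its running time is unrestricted. It is *$\beta$-competitive* if $\mathbb E[\mathrm{ALG}]\ge\beta\cdot\mathrm{OPT}$ on every input.

In the *video-ad allocation problem*, ad $i$ has an original length $t_i$. For user $j$, it has a bid $b_{ij}$ and a length $t_{ij}$. A set $S$ can be shown if $\sum_{i\in S}t_{ij}\le T_j$, where $T_j$ is the user's capacity. There are two pricing rules:

- *Pay-your-bid pricing:* $p_i=b_{ij}$ for $i\in S$.
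- *Envy-free pricing:* $p_i\le b_{ij}$ for $i\in S$, and $p_i\ge p_{i'}$ for $i,i'\in S$ with $t_i\ge t_{i'}$.

For this problem, the algorithm also knows $t_i$ and $T_j$, and the oracle reports $b_{ij}$ and $t_{ij}$ for every ad it returns. The *ad-auction problem* is the pay-your-bid case in which all lengths and capacities equal 1. An algorithm for a special case needs to be feasible only on inputs of that case.

### 2.2 Menus and the Optimal Ratio

A *menu* is a nonempty subset of $(0,1]$. Fix a nonempty family $\mathcal D$ of menus. A query is *admissible* if all its positive entries lie in one menu, and only admissible queries may be asked. Different queries may use different menus. For example, $\mathcal D=\{(0,1]\}$ gives the oracle of Sumita *et al.*, and $\mathcal D=\{\{1\}\}$ gives throttling. We write $\mathcal D_L$ for the family of all menus with at most $L$ elements.

A *chain* $d$ is a finite sequence $1>d_1>\dots>d_r>0$, with the convention $d_{r+1}=0$. It is *admissible* if some positive multiple of it lies in a menu. Its *cost* is

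$$\kappa(d)=\sum_{l=1}^r\frac{d_l-d_{l+1}}{1-d_l}=\int_0^{d_1}\frac{\mathrm d\xi}{1-\lceil \xi\rceil_d}, \tag{3}$$

where $\lceil \xi\rceil_d$ is the smallest entry of $d$ that is at least $\xi$. The empty chain is admissible and has $d_1=\kappa(d)=0$. Define

$$\Gamma=\Gamma(\mathcal D,\alpha)=\alpha\cdot\sup\left\{\mathbb E[d_1]\ \middle|\ \mathbb E[\kappa(d)]\le1/\alpha\right\}, \tag{4}$$

where the supremum is over finitely supported distributions on admissible chains. By (3), $\kappa(d)\ge-\ln(1-d_1)$. Jensen's inequality therefore gives $\Gamma\le\alpha(1-e^{-1/\alpha})<1$.

The following theorem is our main result.

**Theorem 1.** *Fix $\mathcal D$, $\alpha$, $\epsilon>0$, and $R\in(0,1)$, and consider inputs of the framework with $R_{\max}\le R$.*

*(i) No randomized algorithm is $(\Gamma+\epsilon)$-competitive, however many calls it makes.*

*(ii) Some deterministic algorithm with at most two calls per user is $(\Gamma-\epsilon-2R)$-competitive.*

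The algorithm uses (4) directly, while the lower bound uses its dual. For $q\ge0$, let

$$\Phi(q)=\sup\{d_1-q\,\kappa(d)\mid d\text{ is an admissible chain}\}\in[0,1].$$

**Lemma 1.** *The supremum in (4) is unchanged if the support is limited to two chains. Moreover, for every $\epsilon>0$ there is a rational $q\in(0,1)$ with $q+\alpha\Phi(q)\le\Gamma+\epsilon/2$.*

*Proof.* On a fixed finite support, (4) is a linear program with two constraints besides nonnegativity. It has an optimal solution with at most two nonzero probabilities.

For $x\ge0$, let $F(x)=\sup\{\mathbb E[d_1]\mid\mathbb E[\kappa(d)]\le x\}$. This function is concave and nondecreasing, so it has a supergradient $q_0\ge0$ at $1/\alpha$. Every admissible chain satisfies

$$d_1\le F(\kappa(d))\le F(1/\alpha)+q_0\,(\kappa(d)-1/\alpha).$$

Hence $q_0+\alpha\Phi(q_0)\le\Gamma$, and in particular $q_0<1$. Since $\Phi$ is nonincreasing, any rational $q$ with $q_0<q<\min\{1,q_0+\epsilon/2\}$ works. □

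## 3 Lower Bounds

We construct finite distributions of inputs on which every deterministic algorithm has $\mathbb E[\mathrm{ALG}]<(\Gamma+\epsilon)\,\mathbb E[\mathrm{OPT}]$. Averaging over random bits then gives the bounds for randomized algorithms. Accordingly, the algorithm is deterministic in all proofs of this section.

### 3.1 Construction

Take $q$ from Lemma 1 and an integer $K>10/\epsilon$ such that $qK$ is an integer. Put $T=(1-q)K$. We call the $T$ integers $k=qK+1,\dots,K$ *stages*, and set

$$w_k=1-\frac{qK}{k},\qquad W=K\Phi(q)+1,\qquad \pi_k=\frac{\alpha W}{w_k},\qquad P=\max\{T,\max_k\pi_k\}.$$

Let $B\ge P/R$ and $h\ge1$ be integers. There are $n=K^3h$ advertisers, each with budget $B$. They form $K^2$ *cohorts* of size $Kh$, where earlier cohorts have smaller indices.

Time is divided into $K^2+T-1$ *epochs*, each consisting of $h$ *phases*. Cohort $c$ is *open* in epochs $c,\dots,c+T-1$. Its stage is $K$ in epoch $c$ and drops by one in each later epoch. Thus at most one open cohort is at each stage.

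At the start of a phase, every open cohort independently chooses one of its remaining members uniformly at random. These advertisers are the *leavers* of the phase, and they are removed when it ends. An advertiser is *present* if its cohort is open and it has not been removed. We write $k(i)$ for the stage of a present advertiser $i$.

Each cohort has $qKh$ *survivors*, who are never removed. After the last epoch, each survivor receives $B$ private users, for whom only its ad can be sold, with bid 1. The users within the phases differ among our three lower bounds and are specified later.

The *history* of a phase consists of all random choices made before it. An open cohort at stage $k$ has $a$ present members, where $h\le qKh<a\le kh$. By symmetry, conditionally on the history, each present advertiser $i$ satisfies

$$\Pr[i\text{ is a leaver of this phase}]=\frac1a\le\frac1h,\qquad \Pr[i\text{ is not a survivor}]=1-\frac{qKh}{a}\le w_{k(i)}. \tag{5}$$

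The restriction on weights enters through the next lemma.

**Lemma 2.** *Let $u_k\in[0,w_k]$ for each stage $k$. If the distinct positive values among the $u_k$ form an admissible chain, then $\sum_ku_k<W$.*

*Proof.* Let $d$ be this chain. If $u_k\ge d_l$, then $w_k\ge d_l$, so $qK/(1-d_l)\le k\le K$. There are at most $K+1-qK/(1-d_l)$ such stages. Therefore

$$\sum_ku_k=\sum_l(d_l-d_{l+1})\,\bigl|\{k\mid u_k\ge d_l\}\bigr|\le(K+1)d_1-qK\kappa(d)\le K\Phi(q)+d_1<W.\qquad\square$$

**Lemma 3.** *Suppose that in every phase the expected total payment of non-survivors is at most $B(\alpha W+1)$. Then $\mathbb E[\mathrm{ALG}]\le(\Gamma+\epsilon/2+5/K)\,nB$.*

*Proof.* The survivors pay at most their total budget $qnB$. Non-survivors pay only during the phases, of which there are at most $(K^2+K)h$. Their expected payment is thus at most

$$(K^2+K)hB\,(\alpha K\Phi(q)+2)=nB\left(1+\frac1K\right)\left(\alpha\Phi(q)+\frac2K\right)\le nB\left(\alpha\Phi(q)+\frac5K\right).$$

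The claim follows from the choice of $q$. □

### 3.2 General Framework

Each phase contains $B$ identical users. Besides the empty outcome, they have two kinds of outcomes:

- A *single* consists of one present advertiser $i$, who pays $\pi_{k(i)}$.
- A *bundle* consists of any set of leavers of the phase, each of whom pays 1.

Every outcome has total price at most $P$, so $R_{\max}\le R$. Selecting the full bundle for every user in the phases, and serving all private users, exhausts every budget exactly. Hence $\mathrm{OPT}=nB$.

The *reference answer* to a query $\delta$ is the single that maximizes $\delta_i\pi_{k(i)}$, with ties broken by smallest index. It is the empty outcome if this maximum is zero. The reference answer does not depend on the leavers of the current phase.

**Lemma 4.** *For every admissible query, the reference answer is $\alpha$-approximate.*

*Proof.* Let $\lambda$ be the maximum of $\delta_i/w_{k(i)}$ over present advertisers. If $\lambda=0$, every outcome has weighted revenue zero. Otherwise, the reference answer has weighted revenue $\alpha\lambda W$ and is best among the singles.

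Put $u_k=\delta_i/\lambda$ if $i$ is the leaver at stage $k$, and $u_k=0$ if no open cohort is at stage $k$. Then $u_k\le w_k$, and the positive values form an admissible chain. By Lemma 2, every bundle has weighted revenue less than $\lambda W$. □

*Proof of Theorem 1(i).* Let the oracle give reference answers in the phases and exact answers for the private users. Fix a phase and its history. Everything the algorithm sees up to the end of the phase is then determined, and so are its selections.

It would receive the same answers if the users of this phase had no bundles. Since it must be feasible on that input too, each selection is empty or a single. By (5), a single at stage $k$ collects at most $w_k\pi_k=\alpha W$ from non-survivors in expectation. Lemma 3 now gives $\mathbb E[\mathrm{ALG}]<(\Gamma+\epsilon)\,\mathrm{OPT}$. □

### 3.3 Video-Ads with User-Dependent Lengths

We next realize singles by long videos and bundles by short ones. An ad has only one bid and one length for a given user, so a leaver can no longer offer a single as well. A query may therefore expose it, but this is unlikely unless the number of calls is linear in $n$.

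**Theorem 2.** *For every $\mathcal D$, $\alpha$, $\epsilon>0$, and $R\in(0,1)$, there is $\theta>0$ such that the following holds for all sufficiently large $n$. No randomized algorithm with at most $\theta n$ calls per user is $(\Gamma+\epsilon)$-competitive for video-ad allocation with user-dependent lengths, $n$ advertisers, and $R_{\max}\le R$. This holds under both envy-free and pay-your-bid pricing.*

*Proof.* Put $\theta=1/(2K^3BP)$ and $h=\lfloor n/K^3\rfloor$. For $n\ge K^3$, the algorithm makes at most $Q=h/(BP)$ calls per user. We use $K^3h$ advertisers as in Section 3.1. The others are never present, so we ignore them and write $n=K^3h$.

All original lengths and all capacities equal $T$. Each phase contains $B$ identical users $j$, with

$$(t_{ij},b_{ij})=\begin{cases}(1,\ 1)&\text{if }i\text{ is a leaver},\\(T,\ \pi_{k(i)})&\text{if }i\text{ is present and not a leaver},\\(T+1,\ 0)&\text{otherwise}.\end{cases}$$

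There are at most $T$ leavers, and charging each of them 1 is envy-free. Thus $\mathrm{OPT}=nB$ under either pricing rule.

The oracle returns the reference answer unless that answer names a leaver, in which case it returns an exact maximizer. A reference answer that names no leaver is feasible here. Also, the price vector of every feasible outcome is dominated by that of a single or a bundle. Hence the oracle is $\alpha$-approximate by Lemma 4.

Fix a phase and its history. Consider the *plain* version of the phase, in which every present advertiser has length $T$ and bid $\pi_{k(i)}$, and all answers are reference answers. This is a valid continuation of the input, and the run of the algorithm on it is determined by the history. Each selection in this run charges at most one advertiser $i$, at a price of at most $\pi_{k(i)}$. By (5), these selections collect at most $B\alpha W$ from non-survivors in expectation.

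The plain run receives at most $BQ$ answers. By (5), the probability that any of them names a leaver is at most $BQ/h=1/P$. If none does, the actual run receives the same answers, including the reported bids and lengths, and makes the same selections. Otherwise, it earns at most $BP$ in the phase.

The expected payment of non-survivors in the phase is therefore at most $B\alpha W+B$. Lemma 3 completes the proof. □

### 3.4 One Auction per User

If the oracle is called only once per user, the bound for $\mathcal D_L$ needs no bundles. The next theorem covers every policy that, before each user arrives, excludes some advertisers and assigns the rest to $L$ priority levels.

**Theorem 3.** *Let $\mathcal D=\mathcal D_L$, $\epsilon>0$, and $R\in(0,1)$, and let the oracle be exact with ties broken by smallest index. No randomized algorithm with one call per user is $(1-(1+1/L)^{-L}+\epsilon)$-competitive for the ad-auction problem with equal budgets, bids in $\{0,1\}$, and $R_{\max}\le R$.*

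*Proof.* Use Section 3.1 with $\alpha=1$. The calculation in Corollary 1 below gives $\Gamma=1-(1+1/L)^{-L}$.

Each phase now contains $TB$ users. Each user has a *type* $k$, drawn uniformly from the stages and independently of everything else. The present advertisers at stages at most $k$ are its *bidders* and bid 1. All others bid 0. The bidders form an initial segment of the present advertisers in index order. The oracle returns the first bidder of largest weight, or nothing if no bidder has positive weight.

Fix a user, and condition on the history of its phase and on all earlier types. This determines the query, and (5) still holds. The algorithm can charge only the returned advertiser, because it would receive the same answer if nobody else had bid.

For each positive weight, call the first present advertiser with that weight its *representative*. Since the bidders form an initial segment, the returned advertiser is always one of the at most $L$ representatives. Put $u_k=w_{k(i)}$ if $i$ is returned for type $k$, and $u_k=0$ if nothing is returned. Then $u_k\le w_k$, and the $u_k$ take at most $L$ positive values.

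By (5) and Lemma 2, non-survivors pay at most $\sum_ku_k/T<W/T$ for this user in expectation. They pay at most $BW$ per phase, so Lemma 3 applies.

An offline solution gives each leaver up to $B$ of the users in its phase whose type equals its stage. The number $X$ of such users has mean $B$ and variance at most $B$, so $\mathbb E[\min\{B,X\}]\ge B-\sqrt B$. Including the private users, we get $\mathbb E[\mathrm{OPT}]\ge nB(1-1/\sqrt B)$. The theorem follows for large $B$. □

## 4 Algorithm

We now prove Theorem 1(ii), where we may assume $\epsilon<\Gamma$. By Lemma 1, there is a distribution $\mu$ on at most two admissible chains with $\alpha\,\mathbb E[\kappa(d)]\le1$ and $\alpha\,\mathbb E[d_1]\ge\Gamma-\epsilon$.

Let $v_1>\dots>v_s$ be all entries of these chains, and put $v_{s+1}=0$. Write $\lfloor v\rfloor_d$ for the largest entry of $d$ that is at most $v$, or 0 if there is none. Define

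$$g_l=\mathbb E\bigl[\lfloor v_l\rfloor_d\bigr],\qquad \sigma_0=0,\qquad \sigma_l=\sigma_{l-1}+(1-R)\,\alpha\,\frac{g_l-g_{l+1}}{1-v_l}.$$

Note that $g_1=\mathbb E[d_1]$. The difference $\lfloor v_l\rfloor_d-\lfloor v_{l+1}\rfloor_d$ is zero unless $v_l$ is an entry of $d$, in which case it is the gap of $d$ below $v_l$. Hence

$$\sigma_s=(1-R)\,\alpha\,\mathbb E[\kappa(d)]\le1-R. \tag{6}$$

Let $f(x)=v_l$ and $g(x)=g_l$ for $x\in[\sigma_{l-1},\sigma_l)$, and let $f(x)=g(x)=0$ for $x\ge\sigma_s$. Both functions are nonincreasing. For $x\in[\sigma_{l-1},\sigma_l)$, where $\sigma_{s+1}=\infty$, we have

$$\int_0^x(1-f(\xi))\,\mathrm d\xi+\alpha g(x)\ \ge\ (1-R)\alpha(g_1-g_l)+\alpha g_l\ \ge\ (1-R)\alpha g_1. \tag{7}$$

Algorithm 1 gives weight $f(x)$ to an advertiser who has spent a fraction $x$ of its budget. It rounds these weights down along each chain and keeps the better answer.

> **Algorithm 1:** Online allocation with restricted weights
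>
> Set $x_i^{(0)}\leftarrow0$ for all $i\in N$. For each user $j$:
>
> 1. For each chain $d$ in the support of $\mu$, call the oracle with $\delta_i=\lfloor f(x_i^{(j-1)})\rfloor_d$, scaled by a common factor so that the query is admissible.
> 2. Take an answer that maximizes $\sum_if(x_i^{(j-1)})\,p_i$.
> 3. Delete the advertisers with $f(x_i^{(j-1)})=0$, and select the resulting outcome. Let $p^{(j)}$ be its prices.
> 4. Set $x_i^{(j)}\leftarrow x_i^{(j-1)}+p_i^{(j)}/B_i$ for all $i\in N$.

*Proof of Theorem 1(ii).* By (6), an advertiser is charged only when it has spent less than a $1-R$ fraction of its budget. Thus no budget is exceeded. Split the revenue by setting

$$y_i=\sum_j\bigl(1-f(x_i^{(j-1)})\bigr)\frac{p_i^{(j)}}{B_i},\qquad z_j=\sum_if(x_i^{(j-1)})\,p_i^{(j)}.$$

Then $y_i\ge0$ and $\mathrm{ALG}=\sum_iB_iy_i+\sum_jz_j$.

The value $y_i$ is a left Riemann sum, with steps at most $R$, of the monotone function $1-f$, whose values lie in $[0,1]$. Therefore

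$$y_i\ge\int_0^{x_i^{(m)}}(1-f(\xi))\,\mathrm d\xi-R. \tag{8}$$

Take any $(p,S)\in\mathcal C_j$. For each $d$ in the support of $\mu$, Step 2 and the guarantee of the oracle give $z_j\ge\alpha\sum_i\lfloor f(x_i^{(j-1)})\rfloor_d\,p_i$. Averaging over $d$ and using the monotonicity of $g$, we get $z_j\ge\alpha\sum_ig(x_i^{(m)})\,p_i$. Together with (7) and (8), this yields

$$\sum_ip_iy_i+z_j\ \ge\ \bigl((1-R)\alpha g_1-R\bigr)\sum_ip_i\ \ge\ (\Gamma-\epsilon-2R)\sum_ip_i .$$

Sum this inequality over the outcomes of an optimal solution. That solution charges advertiser $i$ at most $B_i$, so the left-hand sides total at most ALG. □

## 5 Ratios for Specific Menus

### 5.1 Closed Forms

We use the following consequence of Jensen's inequality. Suppose that $G$ is convex and increasing, and that $\kappa(d)\ge G(d_1)$ for all admissible chains. Then $\Gamma\le\alpha\,G^{-1}(1/\alpha)$.

**Corollary 1.** *The value $\Gamma(\mathcal D_L,\alpha)$ is given by (2). One call per user suffices for the ratio $\Gamma(\mathcal D_L,\alpha)-2R$.*

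*Proof.* We have $\kappa(d)=\sum_l\bigl(\frac{1-d_{l+1}}{1-d_l}-1\bigr)$, and the ratios in this sum have product $1/(1-d_1)$. Pad them with ones to obtain $L$ ratios. The AM–GM inequality gives

$$\kappa(d)\ge L\bigl((1-d_1)^{-1/L}-1\bigr),$$

which is convex and increasing in $d_1$. Hence $\Gamma$ is at most the value in (2). The chain $d_l=1-(1+1/(\alpha L))^{-(L+1-l)}$, for $l=1,\dots,L$, has cost $1/\alpha$ and attains this value. Algorithm 1 can use this chain alone. □

Throttling has the same admissible chains as $\mathcal D_1$, so its ratio is $\alpha/(1+\alpha)$. Table 1 lists further values.

**Table 1:** Optimal small-bid ratios with at most $L$ positive weight values per query

| | $L=1$ | $L=2$ | $L=4$ | $L=8$ | unrestricted |
|---|---|---|---|---|---|
| $\alpha=1$ | 0.500 | 0.556 | 0.590 | 0.610 | 0.632 |
| $\alpha=1/2$ | 0.333 | 0.375 | 0.401 | 0.416 | 0.432 |

A limited range of weights also causes a loss, even with unlimited precision.

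**Corollary 2.** *Let $\mathcal D=\{[\rho,1]\}$ with $0<\rho\le1$. Then $\Gamma=\alpha x$, where $x\in(0,1)$ is the unique solution of*

$$\frac{\rho x}{1-\rho x}+\ln\frac{1-\rho x}{1-x}=\frac1\alpha .$$

*Proof.* The left-hand side equals

$$G(x)=\int_0^1\frac{x\,\mathrm d\xi}{1-x\max\{\xi,\rho\}},$$

which is convex and increases from 0 to infinity. A chain is admissible exactly when all its entries are at least $\rho d_1$. Thus (3) gives $\kappa(d)\ge G(d_1)$. Conversely, for any $0<x'<x$, a sufficiently fine grid of $[\rho x',x']$ has cost below $1/\alpha$. □

For example, an exact oracle with weights in $\{0\}\cup[1/2,1]$ gives $\Gamma\approx0.604$.

**Corollary 3.** *We have $\Gamma(\mathcal D,\alpha)=\alpha(1-e^{-1/\alpha})$ if and only if, for every $\eta>0$, some nonempty admissible chain satisfies $d_l-d_{l+1}\le\eta d_1$ for all $l=1,\dots,r$.*

*Proof.* If such chains exist, scale them so that $d_1=x$, for any $0<x<1-e^{-1/\alpha}$. As $\eta\to0$, their costs tend to $-\ln(1-x)<1/\alpha$. Hence $\Gamma\ge\alpha x$.

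Otherwise, for some $\eta>0$, every nonempty admissible chain has a gap larger than $\eta d_1$. The derivative of $1/(1-\xi)$ is at least 1, so (3) gives

$$\kappa(d)\ge-\ln(1-d_1)+\eta^2d_1^2/2 .$$

This bound is convex and increasing in $d_1$, and it reaches $1/\alpha$ strictly before $1-e^{-1/\alpha}$. □

### 5.2 When Unweighted Calls Suffice

Finally, we show that Theorem 2 needs its bound on the number of calls. Under pay-your-bid pricing, it also needs user-dependent lengths.

**Proposition 1.** *For every $\mathcal D$ and $L$, video-ad allocation with $R_{\max}\le R$ admits the ratio $1-(1+1/L)^{-L}-2R$ in each of the following cases:*

*(a) The algorithm may make $n$ calls per user.*

*(b) It may make $LT_j$ calls for user $j$, the oracle is exact, pricing is pay-your-bid, and the lengths $t_{ij}=t_i$ are positive integers.*

*Proof.* By Corollary 1, it suffices to simulate an exact oracle for $\mathcal D_L$. We use only queries that are constant on a subset of $N$ and zero elsewhere. These are available for every $\mathcal D$.

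(a) Query each advertiser alone. If $b_{ij}>0$ and $t_{ij}\le T_j$, the answer must contain $i$, so it reveals both numbers. The other advertisers can pay nothing. The weighted problem can now be solved without the oracle.

(b) Group the advertisers with positive weight and length at most $T_j$ by weight and length. Query each of the at most $LT_j$ groups. For a group of length $t$, the answer reveals its $\lfloor T_j/t\rfloor$ highest positive bids, or all its positive bids if there are fewer. A feasible set uses at most $\lfloor T_j/t\rfloor$ ads of this group. By exchanging ads within groups, some optimal solution of the weighted problem uses only revealed ads. □

## 6 Conclusion

We determined how far the oracle assumption of Sumita *et al.* can be weakened by restricting the values of its weights. Under small bids, the optimal ratio is $\Gamma(\mathcal D,\alpha)$ for every family of menus, and their guarantee is preserved only by menus with arbitrarily fine grids. For the video-ad problem with user-dependent lengths, exceeding $\Gamma$ by a constant takes $\Omega(n)$ calls per user.

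Two questions remain. One is the exact tradeoff for video-ads when the number of calls is a fixed fraction of $n$. The other is the optimal ratio for the ad-auction problem with a fixed number of calls greater than one.

## References

[Buchbinder *et al.*, 2007] Niv Buchbinder, Kamal Jain, and Joseph Naor. Online primal-dual algorithms for maximizing ad-auctions revenue. In *Proceedings of ESA*, pages 253–264, 2007.

[Chen *et al.*, 2022] Zhaohua Chen, Chang Wang, Qian Wang, Yuqi Pan, Zhuming Shi, Zheng Cai, Yukun Ren, Zhihua Zhu, and Xiaotie Deng. Dynamic budget throttling in repeated second-price auctions. arXiv:2207.04690, 2022.

[Dürr *et al.*, 2016] Christoph Dürr, Christian Konrad, and Marc Renault. On the power of advice and randomization for online bipartite matching. In *Proceedings of ESA*, 2016. arXiv:1602.07154.

[Goel *et al.*, 2010] Ashish Goel, Mohammad Mahdian, Hamid Nazerzadeh, and Amin Saberi. Advertisement allocation for generalized second-pricing schemes. *Operations Research Letters*, 38(6):571–576, 2010.

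[Goundan and Schulz, 2007] Pranava R. Goundan and Andreas S. Schulz. Revisiting the greedy approach to submodular set function maximization. Manuscript, Optimization Online, 2007.

[Kalyanasundaram and Pruhs, 2000] Bala Kalyanasundaram and Kirk Pruhs. An optimal deterministic algorithm for online b-matching. *Theoretical Computer Science*, 233:319–325, 2000.

[Kang and Udwani, 2026] Suho Kang and Rajan Udwani. The power of flexible budgets in Adwords. arXiv:2610.02479, 2026.

[Karande *et al.*, 2013] Chinmay Karande, Aranyak Mehta, and Ramakrishnan Srikant. Optimizing budget constrained spend in search advertising. In *Proceedings of WSDM*, 2013.

[Karp *et al.*, 1990] Richard M. Karp, Umesh V. Vazirani, and Vijay V. Vazirani. An optimal algorithm for on-line bipartite matching. In *Proceedings of STOC*, pages 352–358, 1990.

[Mehta *et al.*, 2007] Aranyak Mehta, Amin Saberi, Umesh Vazirani, and Vijay Vazirani. AdWords and generalized online matching. *Journal of the ACM*, 54(5), 2007.

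[Mirrokni *et al.*, 2008] Vahab Mirrokni, Michael Schapira, and Jan Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. In *Proceedings of EC*, pages 70–77, 2008.

[Sumita *et al.*, 2017] Hanna Sumita, Yasushi Kawase, Sumio Fujita, and Takuro Fukunaga. Online optimization of video-ad allocation. In *Proceedings of IJCAI*, 2017.
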